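\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Eb}{\mathcal{E}_{\beta}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title[Minimax regret of functional portfolio optimization]{The minimax regret of rank-based functional portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Campbell and Wong optimize over the rank-based portfolios of $n$ stocks generated by an exponentially concave function on $[0,1]$ with $\beta$-Lipschitz derivative. They ask whether this class admits explicit finite time regret bounds. We find the best possible bound up to absolute constants, in a closed discrete time market with arbitrary market weights and no transaction costs. Suppose $B=\sqrt{\beta}/n\geq 1$. The smallest regret that a strategy can guarantee at all times, against the best portfolio of the class in hindsight, has order
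\[
\sqrt{B}\,\log(2B)\,\sqrt{\log(2+\min\{n,\log B\})}.
\]
For given $B$ the number of stocks therefore has a price, whose order stops growing when $n$ reaches $\log B$. The lower bound comes from an explicit market with $O(B^{3/2}\log^3(2B))$ periods. For large $B$ we also show that, after paying the amount above, one can beat the hindsight optimum by order $1/B$ per unit of accumulated volatility, and that no larger order can be guaranteed.
\end{abstract}

\keywords{stochastic portfolio theory, functionally generated portfolio, exponentially concave function, universal portfolio, minimax regret}
\maketitle

\section{Introduction}\label{sec:intro}
In stochastic portfolio theory \cite{F02}, an exponentially concave function $\varphi$ of the market weights generates a portfolio whose performance can be analyzed path by path \cite{PW16}. To select $\varphi$ from data, Campbell and Wong \cite{CW22} take $\varphi(\p)=\frac1n\sum_i\ell(p_i)$, where $\ell$ belongs to the class $\Eb$ of exponentially concave functions on $[0,1]$ with $\beta$-Lipschitz derivative. The additive form is meant to remove the curse of dimensionality, and $\beta$ is introduced for compactness. In its basic form, their program computes the largest relative value $V^*(t)$ that a member of $\Eb$ would have reached over the training period. Later performance is controlled by a Wasserstein stability estimate. That estimate needs the future to resemble the past, and its constant contains the factor $e^{2\sqrt\beta/n}$. In \cite[Section 6, item (iv)]{CW22} they ask whether a learning algorithm for their class can have explicit finite time regret bounds.

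For constant-weighted portfolios the answer is classical: the minimax regret over $T$ periods is asymptotic to $\frac{n-1}{2}\log T$ \cite{C91,OC98}. Wong \cite{W15b} extended Cover's portfolio to functionally generated portfolios. He obtained the best asymptotic growth rate when relative returns are bounded and the empirical law of consecutive market weights has an absolutely continuous limit. Cuchiero, Schachermayer and Wong \cite{CSW19} treated Lipschitz portfolio maps and smooth generating functions, and Allan, Cuchiero, Liu and Pr\"omel \cite{ACLP23} gave a rough path extension. The main conclusions of these papers are equalities of suitably normalized growth rates. Recent work studies comparators of limited path length \cite{ZWZJ26} and the worst-case growth of one fixed generated portfolio \cite{XC26}. Outside finance, the closest work is that of Kot{\l}owski, Koolen and Malek \cite{KKM16} on online isotonic regression. There the regret is of order $T^{1/3}$, up to logarithms, if the covariates are known in advance, and is linear otherwise. We know of no earlier determination of the regret against $\Eb$.

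In this paper we determine it jointly in $n$ and $\beta$. Put
\begin{equation}\label{eqn:rho}
B=\frac{\sqrt\beta}{n},\qquad \Lambda=\log\bigl(2+\min\{n,\log B\}\bigr),\qquad \rho=\sqrt{B\Lambda}\,\log(2B).
\end{equation}
We assume $B\geq1$, which covers the values used in the experiments of \cite{CW22}. In their closed market without transaction costs, we prove that
\begin{equation}\label{eqn:main}
\inf_{\text{strategies}}\ \sup_{\text{market sequences}}\ \sup_{t\geq0}\ \log\frac{V^*(t)}{V(t)}\ \asymp\ \rho,
\end{equation}
with absolute constants. So the in-sample optimum can be earned out of sample at a cost that does not grow with time. The parameter $\beta$ cannot be dispensed with, since the cost tends to infinity with it. The additive form does remove the curse of dimensionality, but it leaves the factor $\sqrt\Lambda$, which no algorithm can avoid.

The lower bound uses the martingale form of Shtarkov's argument \cite{S87,OC98}. We hide about $\sqrt{B\Lambda}$ small steps in $\ell'$ and locate them by noisy bisection. Staircases and bisection both appear in \cite{KKM16}; see also \cite{KK07}. The new difficulty is that a market cannot pick its next state freely, because each change of state is a return on which the investor can bet. We build a martingale in which about $n/k$ stocks probe $\ell'$ at weights near $2^{-k}/n$, and $\Lambda$ arises from the sum $\sum 1/k$.

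The upper bound is a mixture in the sense of Cover \cite{C91}, over portfolios that need not belong to $\Eb$. We first add leverage to a generated portfolio and prove that this yields a definite gain in every period. That some generated portfolios are dominated by others is known from \cite{W15}, and shifting the generating function by a constant is a familiar device \cite{KR17}. We then round $\ell'$ at random and without bias, on a grid adapted to $\ell$, so that the gain pays for the variance.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:results} states our main results, Theorems \ref{thm:main}, \ref{thm:excess} and \ref{thm:short}. These give \eqref{eqn:main}, the optimal rate at which $V^*$ can be beaten when $B$ is large, and the regret at every horizon up to logarithms. The lower bounds are proved in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}. Section \ref{sec:conclusion} lists what remains open. Four lemmas are proved in the Appendix.

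\section{Rank-based portfolios}\label{sec:prelim}
Throughout, $n\geq2$ and $B\geq 1$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $B_0$ is a sufficiently large absolute constant.

\subsection{Market sequences and strategies}
Let $\Delta_n$ be the open unit simplex, with vertices $\e_1,\dots,\e_n$ and barycenter $\overline{\e}$. A \emph{market sequence} is any sequence $\{\bmu(t)\}_{t\geq0}$ in $\Delta_n$. A \emph{strategy} chooses $\boldsymbol\pi(t)\in\overline\Delta_n$ as a function of $\bmu(0),\dots,\bmu(t)$. Its relative value is
\[
V(t)=\prod_{s=0}^{t-1}\sum_{i=1}^n\pi_i(s)\frac{\mu_i(s+1)}{\mu_i(s)}.
\]
We describe a portfolio held at $\p$ by its \emph{return} $\q\mapsto\sum_i\pi_iq_i/p_i$. Every affine function $G\geq0$ on $\Delta_n$ with $G(\p)=1$ is such a return, with $\pi_i=p_iG(\e_i)$.

\subsection{Generating functions and their slopes}
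The class $\Eb$ of \cite{CW22} consists of the $C^1$ functions $\ell$ on $[0,1]$ such that $e^\ell$ is concave, $\ell'$ is $\beta$-Lipschitz and $\ell(\frac12)=0$. Apart from the normalization, this says that $g=\ell'$ is Lipschitz and
\begin{equation}\label{eqn:ode}
g^2\leq -g'\leq n^2B^2\quad\text{almost everywhere.}
\end{equation}
The portfolio generated by $\ell$ has return
\begin{equation}\label{eqn:return}
G=G(\p,\q)=\frac1n\sum_{i=1}^nG_i,\qquad G_i=1+g(p_i)(q_i-p_i).
\end{equation}
Its relative value is $V_\ell$, and $V^*(t)=\sup_{\ell\in\Eb}V_\ell(t)$. We also need discontinuous $g$.

\begin{definition}
A Borel function $g:[0,1]\to[-nB,nB]$ is a \emph{slope} if the function $f(x)=\exp\int_{1/2}^xg$ satisfies
\begin{equation}\label{eqn:slope}
1+g(x)(x'-x)\geq f(x')/f(x),\qquad x,x'\in[0,1].
\end{equation}
\end{definition}

Equivalently, $f$ is concave and $fg$ is a supergradient of $f$. If $\ell\in\Eb$, then $\ell'$ is a slope. Each slope defines a return by \eqref{eqn:return}. Applying \eqref{eqn:slope} at the endpoints gives
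\begin{equation}\label{eqn:endpoints}
f(x)\leq(1+nBx)f(0),\qquad f(x)\leq\bigl(1+nB(1-x)\bigr)f(1).
\end{equation}

Put $\nu(x)=|g(x)|/n$ and $w(x)=\min_{x'\in[0,1]}\{1+g(x)(x'-x)\}\in(0,1]$. Where $g(x)>0$, let $\tau(x)=n/g(x)-nx$. Then
\begin{equation}\label{eqn:tau}
\nu=\frac{1}{nx+\tau},\qquad w=\frac{\tau}{nx+\tau}=\tau\nu,\qquad \tau\geq\frac1B.
\end{equation}
The inequality follows from $w(x)\geq f(0)/f(x)$ and \eqref{eqn:endpoints}, or from $g\leq nB$ if $x=0$. Where $g(x)<0$, the same relations hold with $1-x$ in place of $x$. We write $\nu_i=\nu(p_i)$ and $w_i=w(p_i)$. Since $w_i\leq\min\{1,G_i\}$,
\begin{equation}\label{eqn:wG}
w_i|G_i-1|\leq G_i.
\end{equation}

\section{The regret problem}\label{sec:results}
For $1\leq T\leq\infty$, the \emph{minimax regret} is
\[
\Reg_T=\Reg_T(n,\beta)=\inf_{\text{strategies}}\ \sup_{\bmu}\ \sup_{t\leq T}\ \log\frac{V^*(t)}{V(t)},
\]
where $t$ is finite. It is nondecreasing in $T$ and in $\beta$. Recall $\rho$ from \eqref{eqn:rho}.

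\begin{theorem}\label{thm:main}
Let $n\geq2$ and $\beta\geq n^2$. Then $\Reg_\infty\leq C\rho$. Moreover, $\Reg_T\geq c\rho$ whenever $T\geq CB^{3/2}\log^3(2B)$.
\end{theorem}

\begin{remark}
In the problem of \cite{CW22}, take $\eta_0=0$ and $\eta_1=1$, with no regularization or extra constraint. The optimal value for the empirical measure $\gamma_t$ of the first $t$ periods is then $J(\gamma_t)=\frac1t\log V^*(t)$. By Theorem \ref{thm:main}, one strategy has growth rate at least $J(\gamma_t)-C\rho/t$ for all $t$ and all market sequences, and $\rho$ cannot be replaced by anything of smaller order.
\end{remark}

The next result says by how much the optimum can be improved. We measure accumulated volatility by $\Gamma(t)=\sum_{s<t}N(\bmu(s),\bmu(s+1))^2$, where
\begin{equation}\label{eqn:N}
N(\p,\q)=\sum_{i=1}^n z(p_i)^{-1/4}|q_i-p_i|\leq2,\qquad z(x)=1+n\min\{x,1-x\}.
\end{equation}
When all weights are $O(1/n)$, $N$ is comparable to the $\ell^1$ distance.

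\begin{theorem}\label{thm:excess}
Let $n\geq 2$ and $B\geq B_0$.
\begin{enumerate}
\item[(i)] There is a strategy such that, for all market sequences and all $t$,
\[
\log V(t)\geq\log V^*(t)+\frac cB\,\Gamma(t)-C\rho.
\]
\item[(ii)] For every strategy and every $\Gamma_0>0$, there are a market sequence and a time $t$ with $\Gamma(t)\geq\Gamma_0$ and
\[
\log V(t)\leq\log V^*(t)+\frac CB\,\Gamma(t).
\]
\end{enumerate}
\end{theorem}

Before it saturates, the regret grows at the isotonic rate, up to logarithms.

\begin{theorem}\label{thm:short}
Let $n\geq2$, $\beta\geq n^2$ and $T\geq1$. Then
\[
c\min\{T^{1/3},\sqrt B\}\leq\Reg_T\leq C\min\{T^{1/3},\sqrt B\}\log^2(2B).
\]
\end{theorem}

\section{The lower bound}\label{sec:lower}
Let $\mathbb Q$ be a finitely supported law under which $\bmu(0),\dots,\bmu(T)$ is a martingale. Every strategy has $\E_{\mathbb Q}V(T)=1$. Hence
\begin{equation}\label{eqn:dual}
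\Reg_T\geq\log\E_{\mathbb Q}V^*(T).
\end{equation}
For $\ell\in\Eb$, the measure $V_\ell(T)\,\mathbb Q$ is a probability. It is obtained by multiplying the probability of each transition $\p\to\q$ by the return $G(\p,\q)$ of $\ell$. We will make many of these measures distinguishable from one another. In the constructions below, $B\geq B_0$.

\subsection{A family of generating functions}
Let
\[
M=\min\bigl\{n,\lfloor\tfrac1{10}\log_2B\rfloor\bigr\}\geq2,\qquad k_0=\lceil\sqrt M\,\rceil\geq2,\qquad H=\sum_{k=k_0}^M\frac1k .
\]
Then $\frac12\leq H\leq M$ and $c\Lambda\leq H\leq C\Lambda$. For $k\geq1$ put
\[
y_k=2^{-k-2},\qquad b_k=\frac{y_k}{kH},\qquad r_k=\frac1{k^2H}.
\]
For $k_0\leq k\leq M$ we have $2b_k\leq b_{k-1}\leq4b_k$, $\ 1/B\leq b_k\leq y_k$ and $1/B\leq r_k\leq\frac12$.

Let $d=\lfloor\log_2B\rfloor$, and let $m_{k_0},\dots,m_M$ be positive integers to be chosen later. Divide $[y_k,y_{k-1}]$ into $m_k$ equal cells, and each cell into $2^d$ equal subcells. A parameter $\theta$ selects one subcell in every cell. It determines a continuous nondecreasing function $\tau_\theta$ on $[0,1]$ as follows.
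\begin{itemize}
\item It equals $1/B$ on $[0,y_M/2]$ and rises linearly to $b_M$ on $[y_M/2,y_M]$.
\item On $[y_k,y_{k-1}]$ it rises linearly by $(b_{k-1}-b_k)/m_k$ across each selected subcell, and is constant on the other subcells.
\item It equals $b_{k_0-1}$ on $[y_{k_0-1},1]$.
\end{itemize}
Define
\[
g_L(x)=\frac{n}{nx+\tau_\theta(nx)},\qquad g_R(x)=\frac{-n}{n(1-x)+1/B}.
\]
Let $g_\theta$ equal $g_L$ on $[0,\frac1{2n}]$ and $g_R$ on $[\frac1n,1]$. In between, let $g_\theta=(2-2nx)g_L+(2nx-1)g_R$.

\begin{lemma}\label{lem:member}
Each $g_\theta$ is the derivative of a function $\ell_\theta\in\Eb$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We write $V_\theta=V_{\ell_\theta}$ and $\mathbb P_\theta=V_\theta(T)\,\mathbb Q$.

\subsection{A martingale that probes the slope}
Fix $k_0\leq k\leq M$ and $y\in[y_k,y_{k-1}]$. Let $n_k=\lceil(n-1)/k\rceil$. Define $\p=\p(k,y)$ by giving weight $y/n$ to stocks $2,\dots,n_k+1$, weight $1/(4n)$ to each later stock, and the rest to stock $1$. Then
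\begin{equation}\label{eqn:state}
\frac1{2k}\leq\frac{n_k}{n}\leq\frac2k,\qquad \frac1{32}\leq1-p_1\leq\frac14.
\end{equation}
The upper bound on $n_k$ uses $k\leq n$. For the lower bound on $1-p_1$, note that at least $n/4$ stocks have weight $1/(4n)$ if $n\geq3$, while $y\geq\frac1{16}$ if $n=2$. For $0<v\leq4$ put
\[
\p^v=\e_1+v(\p-\e_1)\in\Delta_n.
\]

A \emph{trial at $(k,y)$} starts from a convex combination of the coordinate permutations of $\p$, and proceeds as follows.
\begin{enumerate}
\item The market moves to one of these permutations, with the coefficients as probabilities. Since the return \eqref{eqn:return} is symmetric, we relabel the stocks so that the new state is $\p$.
\item It moves to $\p^4$ or to $\p^{r_k}$. We call the second outcome a \emph{fall}.
\item From $\p^v$ with $1/B\leq v\leq r_k$, it moves to $\p^4$ or to $\p^{v/2}$.
\end{enumerate}
In (2) and (3) the probabilities are determined by the martingale property. The trial ends when the market reaches $\p^4$, or \emph{fails} when it reaches some $\p^v$ with $v<1/B$. It lasts at most $\log_2B+3$ periods.

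A trial at $(k,y)$ can start from $\overline\e$. It can also start from the end of a trial at $(k',y')$ that did not fail, provided $k'\in\{k,k+1\}$. Indeed, $n_{k'}\leq n_k$ and $y\leq4y'$, so in both cases the current state $\mathbf a$ satisfies $a_1\geq a_i\geq p_i$ for $i\geq2$. For each $j$, the $j$ smallest entries of $\p$ therefore sum to at most the $j$ smallest entries of $\mathbf a$. That is, $\p$ majorizes $\mathbf a$. By Rado's theorem \cite{MOA11}, this is equivalent to $\mathbf a$ being a convex combination of permutations of $\p$.

\begin{lemma}\label{lem:trial}
Under $\mathbb P_\theta$ and conditionally on the past, a trial at $(k,y)$ has the following properties. The constants do not depend on the $m_k$.
\begin{enumerate}
\item[(i)] The probability of a fall is at most $Cr_k$ and depends on $\theta$ only through $\tau_\theta(y)$. Two values of $\tau_\theta(y)$ that differ by at least $b_k/m_k$ give probabilities that differ by at least $cr_k/m_k$.
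\item[(ii)] The probability of failure is at most $C_1/B$, where $C_1$ is absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be the return of $g_\theta$, and put $\omega(u)=\tau_\theta(u)/(u+\tau_\theta(u))$. For $v\leq1$, affinity of the return gives
\[
G(\p^v,\p^{v'})=\frac{v'}v+\Bigl(1-\frac{v'}v\Bigr)\alpha(v),
\]
where
\begin{equation}\label{eqn:alpha}
\alpha(v)=G(\p^v,\e_1)=\frac{n_k}{n}\,\omega(vy)+\frac{n-1-n_k}{n}\,\omega(v/4)+\frac1n\cdot\frac{1}{1+Bvn(1-p_1)}.
\end{equation}
By \eqref{eqn:state}, the last term is at most $16/(Bv)$.

(i) A fall has probability $\frac{3}{4-r_k}\bigl(r_k+(1-r_k)\alpha(1)\bigr)$. We have $\omega(y)\leq4/(kH)$ and
\[
\omega(1/4)\leq4b_{k_0-1}\leq \frac{C}{k_0^4H}\leq\frac{C}{M^2H}\leq Cr_k.
\]
Hence $\alpha(1)\leq Cr_k$. Only the first term of $\alpha(1)$ depends on $\theta$. Since $\tau_\theta(y)\leq4y$, a change of at least $b_k/m_k$ in $\tau_\theta(y)$ changes $\omega(y)$ by at least $b_k/(25ym_k)\geq1/(50kHm_k)$. Now use $n_k/n\geq1/(2k)$ and $r_k\leq\frac12$.

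(ii) Let $v_j=2^{-j}r_k$, and let $j_*$ be the first index with $v_{j_*}<1/B$. Bound the $\mathbb Q$-probabilities in step (3) by $1$. Given a fall, the probability of failure is then at most
\[
\prod_{j<j_*}\frac{1+\alpha(v_j)}2\leq\frac1{Br_k}\exp\sum_{j<j_*}\alpha(v_j).
\]
By (i), it suffices to bound the sum by an absolute constant. The function $\omega(u)$ is bounded by
\[
\frac1{Bu},\qquad 1,\qquad \frac4{lH},\qquad \frac{2y_{k_0-1}}{u}
\]
on $(0,y_M/2]$, on $(y_M/2,y_M]$, on $(y_l,y_{l-1}]$ for $k_0\leq l\leq M$, and on $(y_{k_0-1},\frac14]$, respectively. So the sum of $\omega$ along a geometric sequence of ratio $\frac12$ in $[1/B,\frac14]$ is at most $2+1+4+4$. For $j<j_*$, at most $k+3$ of the points $v_jy$, and at most $3$ of the points $v_j/4$, lie below $1/B$. By \eqref{eqn:alpha} and \eqref{eqn:state},
\[
\sum_{j<j_*}\alpha(v_j)\leq C+(k+3)\frac{n_k}{n}\leq C.\qedhere
\]
\end{proof}

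\subsection{Proofs of the lower bounds}
\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
First let $B\geq B_0$. Let $y$ be a boundary between two subcells of one cell of $[y_k,y_{k-1}]$. Then $\tau_\theta(y)$ takes one of two known values, according to the side of $y$ on which the selected subcell lies. These values differ by at least $b_k/m_k$.

A \emph{query} at $y$ runs $L_k=\lceil C_2m_k^2/r_k\rceil$ trials at $(k,y)$. It answers with the side whose fall probability is nearer to the observed frequency. By Lemma \ref{lem:trial}(i) and Chebyshev's inequality, we can fix $C_2$ so that $L_k$ independent trials give a wrong answer with probability at most $\frac1{10}$. Now choose
\[
m_k=\lfloor c_3\sqrt{Br_k}\rfloor,
\]
with the absolute constant $c_3$ so small that $L_k\leq B$ and $L_kC_1/B\leq\frac1{10}$. Since $r_k\geq M^{-3}$ and $B\geq B_0$, we have $m_k\geq\frac12c_3\sqrt{Br_k}\geq1$. By Lemma \ref{lem:trial}(ii) and a union bound, each query is completed and correct with conditional $\mathbb P_\theta$-probability at least $\frac45$.

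Define $\mathbb Q$ as follows. Start at $\overline\e$ and treat $k=M,M-1,\dots,k_0$ in this order. In each cell, find a subcell by bisection, using $d$ queries. The market stays constant after a failure or after the last query. If no trial fails, the answers determine a parameter $\hat\theta$. The number of queries is
\[
J=d\sum_{k=k_0}^Mm_k\asymp\sqrt B\,\log B\sum_{k=k_0}^M\frac1{k\sqrt H}=\sqrt{BH}\,\log B\asymp\rho.
\]
The procedure takes at most $JB(\log_2B+3)\leq CB^{3/2}\log^3B$ periods. Let $T$ be at least this large. There are $2^J$ parameters, and $\mathbb P_\theta(\hat\theta=\theta)\geq(4/5)^J$ for each of them. Therefore
\[
\E_{\mathbb Q}V^*(T)\geq\sum_\theta\E_{\mathbb Q}\bigl[V_\theta(T);\,\hat\theta=\theta\bigr]=\sum_\theta\mathbb P_\theta(\hat\theta=\theta)\geq(8/5)^J.
\]
By \eqref{eqn:dual}, $\Reg_T\geq c\rho$.

For $1\leq B\leq B_0$ it suffices to show $\Reg_1\geq c$. The class $\Eb$ contains $0$ and, up to an additive constant, $\log(x+\frac1n)$. At $\p=\frac12(\e_1+\overline\e)$ the latter has
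\[
G(\p,\overline\e)=\frac{4(n+2)}{3(n+3)}\geq\frac{16}{15}.
\]
Let the market move from $\p$ to $\p\pm\frac12(\overline\e-\p)$ with equal probabilities. Then $\E_{\mathbb Q}V^*(1)\geq1+\frac1{60}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:excess}(ii)]
Fix $\theta$, $k$ and $y$. Let $\mathbb Q$ run $L$ trials at $(k,y)$, stopping at a failure, and let $t$ bound their total duration. Let $E$ be the event that no trial fails. Then $\E_{\mathbb Q}[V(t);E]\leq1$, while $\E_{\mathbb Q}[V_\theta(t);E]\geq(1-C_1/B)^L$. So some path in $E$ has
\[
\log V(t)\leq\log V_\theta(t)+2C_1L/B.
\]
By \eqref{eqn:state}, step (2) of each trial has $N\geq c$. Thus $\Gamma(t)\geq cL$ on $E$, and $L$ is arbitrary.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:short}]
Take the largest $B'\in[1,B]$ that satisfies the horizon condition of Theorem \ref{thm:main}. By monotonicity in $\beta$, $\Reg_T\geq c\sqrt{B'}\log(2B')$. This is at least $c\sqrt B$ if $B'=B$, and at least $cT^{1/3}$ otherwise. If there is no such $B'$, then $T\leq C$ and we use $\Reg_1\geq c$.
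\end{proof}

\section{The upper bound via discretization}\label{sec:upper}
In this section $B\geq B_0$.

\subsection{Improving a single portfolio}
Fix a slope $g$. The function $\Phi(\p)=\prod_if(p_i)^{1/n}$ is concave and symmetric. Put
\[
\lambda(\p)=\Phi(\e_1)/\Phi(\p),\qquad\lambda_*=\lambda(\overline\e),
\]
so that $\lambda_*\leq\lambda\leq1$. By \eqref{eqn:slope} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eqn:Glambda}
G\geq\prod_iG_i^{1/n}\geq\frac{\lambda(\p)}{\lambda(\q)}\geq\lambda(\p).
\end{equation}
So the portfolio holds at least a fraction $\lambda(\p)$ of its wealth in the market. This is the room available for leverage.

\begin{lemma}\label{lem:lambda}
For every slope and every $\p\in\Delta_n$:
\begin{enumerate}
\item[(i)] $3B\lambda(\p)\geq1$, and $3B\lambda(\p)\geq\nu_j$ whenever $g(p_j)<0$;
\item[(ii)] $3B\lambda(\p)\geq\prod_{i:\,g(p_i)>n}\nu_i^{1/n}$;
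\item[(iii)] $2B\lambda_*\geq\bigl(Bf(0)/f(1/n)\bigr)^{1-1/n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

For a move from $\p$ to $\q$, define
\[
D=\frac1n\sum_{i=1}^n\Bigl|\frac{G_i}G-1\Bigr|\leq2,\qquad
\Sigma=\frac{(\sqrt G-1)^2+N^2+D^2}{G},\qquad
Q=\sqrt{\lambda_*\lambda(\p)}\;\Sigma.
\]
Considering $G\leq4$ and $G>4$ separately gives
\begin{equation}\label{eqn:Sigma}
\max\{N^2,D^2\}\leq16\,\Sigma.
\end{equation}
Also $Q\leq9$, because $\lambda_*\leq\lambda(\p)\leq\min\{1,G\}$.

\begin{proposition}\label{prop:improve}
For every slope there are a return $G^+(\p,\cdot)$ at each $\p$ and a function $X:\Delta_n\to[\frac12,1]$ such that
\[
\log G^+(\p,\q)\geq\log G(\p,\q)+\log\frac{X(\q)}{X(\p)}+\frac{Q(\p,\q)}{400},\qquad\p,\q\in\Delta_n.
\]
\end{proposition}
\begin{proof}
Let $\Psi(\p)=\frac1n\sum_i\sqrt{z(p_i)}\leq\sqrt2$, and consider
\[
W=\lambda+\lambda\,(2-\Psi)+\bigl(\lambda-\sqrt{\lambda_*\lambda}\bigr)\in[0,4].
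\]
Fix $\p$. We bound each of the three terms of $G\,W(\q)$ from below by an affine function of $\q$ plus a gain.

First, $\log\bigl(G/\prod_iG_i^{1/n}\bigr)$ is the relative entropy of the uniform vector with respect to $(G_i/(nG))_i$. By Pinsker's inequality it is at least $D^2/2$. So \eqref{eqn:Glambda} gives
\begin{equation}\label{eqn:gain1}
G\lambda(\q)\geq\lambda(\p)\bigl(1+D^2/2\bigr).
\end{equation}

Second, let $z_i=z(p_i)$ and $z_i'=z_i\pm n(q_i-p_i)$, with the plus sign if $p_i\leq\frac12$. Then $z(q_i)\leq z_i'$ and $\frac1n\sum_i(z_i+z_i')\leq6$. We have
\[
\sqrt{z_i'}=\frac{z_i+z_i'}{2\sqrt{z_i}}-\frac{(\sqrt{z_i'}-\sqrt{z_i})^2}{2\sqrt{z_i}},
\qquad
N^2\leq\frac{12}{n}\sum_i\frac{(\sqrt{z_i'}-\sqrt{z_i})^2}{\sqrt{z_i}},
\]
the latter by the Cauchy--Schwarz inequality. Hence $\Psi(\q)\leq\psi(\q)-N^2/24$ for an affine $\psi$ with $\psi(\p)=\Psi(\p)$. By \eqref{eqn:Glambda},
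\begin{equation}\label{eqn:gain2}
G\lambda(\q)\bigl(2-\Psi(\q)\bigr)\geq\lambda(\p)\bigl(2-\psi(\q)+N^2/24\bigr).
\end{equation}

Third, $u\mapsto u-\sqrt{\lambda_*u}$ is nonpositive on $[0,\lambda_*]$, and is nonnegative and increasing on $[\lambda_*,\infty)$. Since $\lambda(\q)\geq\max\{\lambda_*,\lambda(\p)/G\}$,
\begin{equation}\label{eqn:gain3}
\begin{split}
G\Bigl(\lambda(\q)-\sqrt{\lambda_*\lambda(\q)}\Bigr)&\geq\lambda(\p)-\sqrt{\lambda_*\lambda(\p)\,G}\\
&=\lambda(\p)-\sqrt{\lambda_*\lambda(\p)}\;\frac{1+G-(\sqrt G-1)^2}{2}.
\end{split}
\end{equation}

Adding \eqref{eqn:gain1}--\eqref{eqn:gain3} gives $G\,W(\q)\geq a(\q)+GQ/24$, where $a$ is affine and $a(\p)=W(\p)$. Set $X=1-W/8$ and $G^+=(G-a/8)/X(\p)$. This function is affine in $\q$, equals $1$ at $\p$, and satisfies
\[
X(\p)G^+\geq G\,X(\q)\,(1+Q/192)>0.
\]
So it is a return. Take logarithms and use $Q\leq9$.
\end{proof}

\subsection{Unbiased rounding}
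Let $K=\lceil\log_2B\rceil$ and $\varepsilon=2^{-3K}$. For $-3K\leq k\leq K$ choose integers $100\leq m_k\leq B$; these are unrelated to the integers of Section \ref{sec:lower}. Divide the \emph{block} $(2^{-k-1},2^{-k}]$ into $m_k$ equal parts, and call their right endpoints \emph{levels}. The \emph{mesh points} are the multiples of $2^{-11K}/n$ in $[0,1]$.

Let $g=\ell'$ with $\ell\in\Eb$. We first round its positive part $g_+$. For this purpose we set $\tau=\infty$ where $g\leq0$. By \eqref{eqn:ode}, $\tau$ is then nondecreasing on $[0,1]$.

Let $x_+$ be the last mesh point at which $g\geq n\varepsilon$. If there is none, read $[0,x_+]$ as empty. For $x\in[0,x_+]$, let $\tau_0(x)$ be the smallest level that is at least $\tau(x')$, where $x'$ is the first mesh point with $x'\geq x$. Put
\[
g_0(x)=\frac{n}{nx+\tau_0(x)},\qquad x\in[0,x_+].
\]
The level sets of $\tau_0$ are the \emph{ordinary cells}, and $[0,1]\setminus[0,x_+]$ is the \emph{tail cell}. On an ordinary cell $I$ whose level lies in block $k$, define
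\[
u_I(x)=\frac{4n\tau_0}{m_k(nx+\tau_0)^2},\qquad F_I=\frac{g-g_0}{u_I}.
\]
On the tail cell define $u_I=2n\varepsilon$ and $F_I=g_+/u_I$.

The negative part is rounded by applying the same construction to $-g(1-x)$ and reflecting back. This gives a second family of cells and defines $g_0<0$ on a possibly empty interval ending at $1$. Where $g_0$ is still undefined, set $g_0=0$. We call the pair $((m_k),g_0)$ a \emph{scheme}. It determines the cells and the functions $u_I$.

Given a threshold $\xi_I\in[0,\infty)\cup\{\pm\infty\}$ for each cell, define
\[
g_\xi(x)=g_0(x)+\sum_Iu_I(x)\mathbf 1\{x\in I,\ x\leq\xi_I\}-\sum_{I'}u_{I'}(1-x)\mathbf 1\{1-x\in I',\ 1-x\leq\xi_{I'}\}.
\]
Here $I$ runs over the first family of cells and $I'$ over the second. Let $\mathsf P$ be the law with mass $\frac13$ at each of $\pm\infty$ and density $\frac13n(1+nx)^{-2}$ on $[0,\infty)$.

\begin{lemma}\label{lem:round}
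Let $\sum_km_k\leq m$.
\begin{enumerate}
\item[(i)] The function $g_0$ is a slope, and $g_0\leq g_+$.
\item[(ii)] There is a law of $\xi$ under which $\E g_\xi=g$ pointwise. Its relative entropy with respect to the product of copies of $\mathsf P$ is at most $Cm\log B$.
\item[(iii)] As $\ell$ and $(m_k)$ vary subject to $\sum_km_k\leq m$, at most $e^{Cm\log B}$ schemes occur.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

From now on $G,G_i,w_i,\nu_i,\lambda,Q,G^+$ and $X$ refer to the slope $g_0$. We write $G_\ell$ and $G_\xi$ for the expression \eqref{eqn:return} formed with $g$ and $g_\xi$, and we put $Y=G_\xi/G-1$. If $g_0(p_i)\neq0$, let $a_i=w_i/m_k$, where $k$ is the block of the level used at $p_i$. Otherwise let $a_i=0$.

On an ordinary cell, $u_I=4|g_0|w/m_k$. By \eqref{eqn:wG} and $G\geq1/(3B)$, every $\xi$ satisfies
\begin{equation}\label{eqn:Ysup}
|Y|\leq\frac4{nG}\sum_ia_i|G_i-1|+\frac{8\varepsilon}{G}\leq\frac4{\min_km_k}+\frac{24}{B^2}\leq\frac14.
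\end{equation}

\begin{proposition}\label{prop:mixture}
For every $m$ there is a strategy with the following property. For every $\ell\in\Eb$, every $(m_k)$ with $\sum_km_k\leq m$, every market sequence and every $t$,
\[
\log V(t)\geq\log V_\ell(t)-Cm\log B+\sum_{s<t}\Bigl(\frac Q{800}-2\,\E Y^2\Bigr)\bigl(\bmu(s),\bmu(s+1)\bigr).
\]
The expectation is under the law of Lemma \ref{lem:round}(ii).
\end{proposition}
\begin{proof}
To each scheme $\sigma$ and each $\xi$ assign the return
\[
G_{\sigma,\xi}=\tfrac12G^++\tfrac12(2G_\xi-G)=\tfrac12G^++\tfrac12G(1+2Y).
\]
It is affine, equals $1$ at $\p$, and is positive by \eqref{eqn:Ysup}. Let $V_{\sigma,\xi}$ be its relative value. Divide the initial wealth equally among the schemes, and within each scheme according to the product of copies of $\mathsf P$. Let each part follow its own portfolio. As in \cite{C91}, this is a strategy whose value $V$ is the average of the $V_{\sigma,\xi}$.

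Let $\sigma$ be the scheme of $\ell$ and $(m_k)$. A change of measure, Jensen's inequality and Lemma \ref{lem:round} give
\[
\log V(t)\geq\E\log V_{\sigma,\xi}(t)-Cm\log B.
\]
For $|Y|\leq\frac14$ we have $\frac12\log(1+2Y)\geq Y-2Y^2$. By concavity of the logarithm and Proposition \ref{prop:improve},
\[
\log G_{\sigma,\xi}\geq\log G+\frac12\log\frac{X(\q)}{X(\p)}+\frac Q{800}+Y-2Y^2.
\]
Since the rounding is unbiased, $\E Y=G_\ell/G-1\geq\log(G_\ell/G)$. Take expectations and sum over time. The terms involving $X$ telescope to at least $-\frac12\log2$.
\end{proof}

\subsection{Analysis of the rounding error}
It remains to choose the grid so that the gain $Q$ covers the error $\E Y^2$.

\begin{lemma}\label{lem:grid}
Let $0<\eta\leq1$ and $B\geq C\eta^{-2}$. For every $\ell\in\Eb$ there are integers $100\leq m_k\leq B$ such that
\[
\sum_km_k\leq C\eta^{-1}\sqrt{B\Lambda}\qquad\text{and}\qquad\E Y^2\leq C\eta^2Q\quad\text{for all }\p,\q\in\Delta_n.
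\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:excess}(i) and of the upper bound in Theorem \ref{thm:main}]
Fix an absolute $\eta$ so small that Lemma \ref{lem:grid} gives $2\,\E Y^2\leq Q/1600$. Apply Proposition \ref{prop:mixture} with $m=C\eta^{-1}\sqrt{B\Lambda}$, and take the supremum over $\ell$. By Lemma \ref{lem:lambda}(i) and \eqref{eqn:Sigma}, $Q\geq N^2/(48B)$. This proves Theorem \ref{thm:excess}(i), and hence $\Reg_\infty\leq C\rho$ for $B\geq B_0$. For $1\leq B\leq B_0$, monotonicity in $\beta$ gives $\Reg_\infty\leq C$, and $\rho\geq c$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:short}]
If $B\leq B_0$ or $T\geq B^{3/2}$, use Theorem \ref{thm:main}. Otherwise take $m_k=100+\lceil T^{1/3}\rceil$ for all $k$. By \eqref{eqn:Ysup}, $|Y|\leq CT^{-1/3}$. Proposition \ref{prop:mixture} then gives $\Reg_T\leq CT^{1/3}\log^2B$.
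\end{proof}

\section{Conclusion}\label{sec:conclusion}
For $\beta\geq n^2$ we have found the order of the minimax regret against $\Eb$ over an unlimited horizon. For large $B$ we have also found the order of the rate at which the best member of the class can be beaten. Three questions remain.
\begin{enumerate}
\item[(i)] Campbell and Wong also ask for tractability. Our strategy averages over as many as $e^{C\rho}$ schemes, and we give no efficient implementation. The constants have not been optimized and are too large for numerical use.
\item[(ii)] The markets of Section \ref{sec:lower} have a dominant stock and large one-period moves. The upper bounds hold for every market, but the minimax regret may be smaller if the capital distribution is confined or the moves are small.
\item[(iii)] For $\beta<n^2$ we only obtain that the regret is bounded by an absolute constant. Below the horizon of Theorem \ref{thm:main}, the logarithmic factor in Theorem \ref{thm:short} is not determined.
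\end{enumerate}

\appendix
\section*{Appendix}
\stepcounter{section}

\subsection{Lemma \ref{lem:member}}
\begin{proof}[Proof of Lemma \ref{lem:member}]
The function $g_\theta$ is continuous and piecewise smooth, so it suffices to check \eqref{eqn:ode}. With $y=nx$,
\[
-g_L'(x)=n^2\,\frac{1+\tau_\theta'(y)}{(y+\tau_\theta(y))^2}\geq g_L(x)^2.
\]
For $y<y_M/2$ the fraction is at most $B^2$. For $y>y_M/2$ we have $\tau_\theta'\leq3\cdot2^d\leq3B$, so the fraction is at most $4B\cdot2^{2M+6}\leq256B^{6/5}\leq B^2$. Next, $-g_R'=g_R^2\leq n^2B^2$.

On $(\frac1{2n},\frac1n)$ the function $\tau_\theta(nx)$ is constant, $0<g_L\leq2n$ and $-2\leq g_R<0$. With $s=2nx-1$,
\[
-g_\theta'=(1-s)g_L^2+sg_R^2+2n(g_L-g_R).
\]
This is at least $g_\theta^2$ by convexity of the square, and at most $10n^2\leq\beta$.
\end{proof}

\subsection{Lemma \ref{lem:lambda}}
\begin{proof}[Proof of Lemma \ref{lem:lambda}]
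For every index $j$, symmetry and \eqref{eqn:endpoints} give
\begin{equation}\label{eqn:lambda.product}
\lambda(\p)^{-n}=\frac{f(p_j)}{f(1)}\prod_{i\neq j}\frac{f(p_i)}{f(0)}\leq\bigl(1+nB(1-p_j)\bigr)\prod_{i\neq j}(1+nBp_i).
\end{equation}

(i) Comparing geometric and arithmetic means, $1/\lambda(\p)\leq1+2B(1-p_j)\leq3B$. If $g(p_j)<0$, then $\nu_j\leq B$ and $\nu_j(1-p_j)\leq1$. Hence $1+2B(1-p_j)\leq3B/\nu_j$.

(ii) Let $p_j$ be a largest weight, so that $g(p_j)<1/p_j\leq n$. If $g(p_i)>n$, then $1+nBp_i\leq B/\nu_i$ by \eqref{eqn:tau}. Bound the other factors in \eqref{eqn:lambda.product} by $B(1+np_i)$ for $i\neq j$, and by $B(1+n)$ for $j$. After the factors $B$ and $1/\nu_i$ are removed, the $n$ remaining numbers have arithmetic mean at most $3$.

(iii) Use the identity in \eqref{eqn:lambda.product} at $\overline\e$, together with $f(1/n)/f(1)\leq B(1+n)$ and $(1+n)^{1/n}\leq2$.
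\end{proof}

\subsection{Lemma \ref{lem:round}}
\begin{proof}[Proof of Lemma \ref{lem:round}]
(i) On $[0,x_+]$ we have $\tau_0\geq\tau$, so $0<g_0\leq g$. The reflected statement holds for the negative part. In particular the two intervals are disjoint, $|g_0|\leq nB$, and $g_0\leq g_+$. The function $f_0=\exp\int g_0$ is affine on each ordinary cell and constant on $\{g_0=0\}$. Since $g_0$ is nonincreasing, all its jumps are downward. So $f_0$ is concave, with supergradient $f_0g_0$.

(ii) We treat the first family of cells; the second is the same. On $[0,x_+]$ we have $g\geq n\varepsilon$, so $\tau'\leq n\beta/g^2\leq n2^{8K}$. Over one mesh interval, $\tau$ therefore changes by at most $2^{-3K}$. This is less than the spacing $2^{-k-1}/m_k$ in any block. If $\tau_0(x)$ lies in block $k$, it follows that
\begin{equation}\label{eqn:tau.error}
0\leq\tau_0(x)-\tau(x)\leq2^{-k}/m_k\leq2\tau_0(x)/m_k.
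\end{equation}
On an ordinary cell,
\[
F_I=\frac{m_k}{4\tau_0}(\tau_0-\tau)\Bigl(1+\frac{\tau_0-\tau}{nx+\tau}\Bigr)
=\frac{m_k}{4\tau_0}\Bigl(\frac{(nx+\tau_0)^2g}{n}-(nx+\tau_0)\Bigr).
\]
By the first expression and \eqref{eqn:tau.error}, $F_I$ is nonincreasing with values in $[0,1]$. By the second, it is Lipschitz with constant $CnB^{10}$, since $nx\leq8B^3$ and $1/B\leq\tau_0\leq8B^3$.

On the tail cell, $g_+\leq n\varepsilon+\beta2^{-11K}/n\leq2n\varepsilon$. So $F_I$ has the same properties there. In addition, $F_I(x)\leq1/(2n\varepsilon x)$.

Take the $\xi_I$ independent, with density $-F_I'$ on $I$ and the remaining mass at $\pm\infty$, so that $\mathbb P(\xi_I\geq x)=F_I(x)$ for $x\in I$. Then $\E g_\xi=g$. The relative entropy of $\xi_I$ with respect to $\mathsf P$ is at most
\[
\log3+\E\bigl[\log\bigl(CB^{10}(1+n\xi_I)^2\bigr);\ |\xi_I|<\infty\bigr].
\]
On an ordinary cell a finite threshold has $n\xi_I\leq1/\varepsilon$. On the tail cell, $\mathbb P(v\leq n\xi_I<\infty)\leq1/(\varepsilon v)$ for $v>1/\varepsilon$. In both cases the display is at most $C\log B$. There are at most $2m+2$ cells.

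(iii) There are at most $B^{4K+1}\leq B^m$ choices of $(m_k)$. The nondecreasing function $\tau_0$ is determined by giving, for each level, the last mesh point at which $\tau_0$ does not exceed it, if there is one. Only mesh points with $nx\leq2^{3K}$ occur. Counting both signs, there are at most $(2^{14K}+2)^{2m}$ choices of $g_0$.
\end{proof}

\subsection{Lemma \ref{lem:grid}}
\begin{proof}[Proof of Lemma \ref{lem:grid}]
\emph{Choice of the grid.} Let $g=\ell'$, and put
\[
A=2B\exp\Bigl(-\int_0^{1/n}g_+\Bigr),\qquad h=\frac{\eta A^{1/8}}{\sqrt B},\qquad\chi(\nu)=1+n\bigl(\nu^{1/(2n)}-1\bigr)\quad(\nu\geq1).
\]
By \eqref{eqn:tau} the integral is at most $\log(1+B)$, so $A\geq1$. For $0\leq k\leq K$ let
\[
x_k=\inf\{x\in[0,\tfrac1n]:\tau(x)>2^{-k-2}\},\qquad\omega_k=\frac{2^{-k}}{nx_k+2^{-k}},
\]
where $\inf\emptyset=\frac1n$. Define
\begin{equation}\label{eqn:mk}
m_k=100+\biggl\lceil\frac1h\biggl(2^{-|k|/4}+\omega_k+\sqrt{\frac{\omega_k}{\chi(2^{k/2})}}\,\biggr)\biggr\rceil,
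\end{equation}
omitting the terms with $\omega_k$ when $k<0$. Then $m_k\leq101+3\sqrt B/\eta\leq B$.

\emph{Size of the grid.} Substituting $y=nx$,
\[
\log A\geq\log(1+B)-\int_0^{1/n}g_+=\int_0^1\int_{1/B}^{\tau(y/n)}\frac{dv\,dy}{(y+v)^2}.
\]
For $0\leq k\leq K-4$, the rectangles $(nx_k,1)\times(2^{-k-3},2^{-k-2})$ are disjoint and lie in the domain of integration. The $k$th contributes at least
\[
2^{-k-3}\int_{nx_k}^1\frac{dy}{(y+2^{-k})^2}\geq\frac{\omega_k-2^{-k}}8.
\]
Hence $\sum_k\omega_k\leq8\log A+6$. Also $\chi(2^{k/2})\geq c(1+k+k^2/n)$, which gives $\sum_{k=0}^K1/\chi(2^{k/2})\leq C\Lambda$. By the Cauchy--Schwarz inequality,
\[
\sum_km_k\leq C\log B+\frac{C\sqrt{B\Lambda}}{\eta}\cdot\frac{1+\log A}{A^{1/8}}\leq C\eta^{-1}\sqrt{B\Lambda}.
\]

\emph{Reduction of the error bound.} Recall that $G,G_i,w_i,\nu_i,\lambda,D,\Sigma$ refer to $g_0$. Put $\kappa=\sqrt{3B\lambda(\p)}\geq1$. Since $g_0\leq g_+$, Lemma \ref{lem:lambda}(iii) gives $B\lambda_*\geq\frac12(A/2)^{1-1/n}\geq\sqrt A/4$. Thus $h^2\kappa\leq4\eta^2\sqrt{\lambda_*\lambda(\p)}$, and it suffices to prove
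\begin{equation}\label{eqn:goal}
\E Y^2\leq Ch^2\kappa\,\Sigma.
\end{equation}

On the first tail cell, $g_+(x)\leq\min\{n,1/x\}\leq2n/z(x)$. So the random term of that cell has $L^2$ norm $\sqrt{2n\varepsilon g_+(x)}\leq2n\sqrt{\varepsilon/z(x)}$ at $x$. The same bound holds for the second tail cell. By Minkowski's inequality,
\begin{equation}\label{eqn:YL2}
\sqrt{\E Y^2}\leq\frac4{nG}\sum_ia_i|G_i-1|+\frac{4\sqrt\varepsilon\,N}{G}.
\end{equation}
Since $G\geq1/(3B)$, the square of the last term is at most $48B^{-2}\Sigma\leq48h^2\Sigma$.

We split the sum in \eqref{eqn:YL2} according to whether $\nu_i\leq1$ or $\nu_i>1$. For an index with $g_0(p_i)\neq0$, let $\tau_0\in(2^{-k-1},2^{-k}]$ be its level, so that $w_i=\tau_0\nu_i$.

\emph{Indices with $0<\nu_i\leq1$.} Here $\nu_iw_i\leq\min\{\tau_0,1/\tau_0\}\leq2^{1-|k|}$. By \eqref{eqn:mk}, $1/m_k\leq2h(\nu_iw_i)^{-1/4}$. Since $|G_i-1|=n\nu_i|q_i-p_i|$,
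\[
\frac1na_i|G_i-1|\leq2h\sqrt{\nu_iw_i}\,|q_i-p_i|.
\]
The sum of $\sqrt{\nu_iw_i}\,|q_i-p_i|$ over these indices is at most $\sqrt2\,N$, because $\nu_i\leq2/z(p_i)$. It is also at most $\sqrt{2G}$, by the Cauchy--Schwarz inequality and \eqref{eqn:wG}. So the square of their contribution to \eqref{eqn:YL2} is at most $Ch^2\min\{N^2,G\}/G^2$. This is at most $Ch^2\Sigma$: use $N^2$ when $G\geq\frac14$, and use $G$ when $G<\frac14$.

\emph{Indices with $\nu_i>1$.} Here $\tau_0<1$, so $k\geq0$. We claim that there are numbers $\chi_i$ with
\begin{equation}\label{eqn:steep}
a_i^2\leq h^2\min\{\kappa,\ w_i\chi_i\},\qquad\frac1n\sum_{i:\,\nu_i>1}\chi_i\leq2\kappa.
\end{equation}

Suppose $g_0(p_i)<0$. Then $a_i\leq hw_i\tau_0^{-1/4}=hw_i^{3/4}\nu_i^{1/4}$. By Lemma \ref{lem:lambda}(i), $a_i^2\leq h^2w_i\kappa$. We take $\chi_i=\kappa$.

Suppose $g_0(p_i)>0$. Then $p_i<1/n$, and $\tau(p_i)>2^{-k-2}$ by \eqref{eqn:tau.error}. Hence $p_i\geq x_k$ and $w_i\leq\omega_k$, so $a_i\leq h$ by \eqref{eqn:mk}. If $w_i\leq2^{-k/2}$, then $a_i^2\leq h^2w_i^22^{k/2}\leq h^2w_i$. Otherwise $\nu_i=w_i/\tau_0\geq2^{k/2}$, and
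\[
a_i^2\leq h^2w_i^2\,\chi(2^{k/2})/\omega_k\leq h^2w_i\,\chi(\nu_i).
\]
We take $\chi_i=\chi(\nu_i)$. Summing over the indices with $g_0(p_i)>n$ and using Lemma \ref{lem:lambda}(ii),
\[
\frac1n\sum\chi(\nu_i)\leq1+\sum\bigl(\nu_i^{1/(2n)}-1\bigr)\leq\prod\nu_i^{1/(2n)}\leq\kappa.
\]
This proves \eqref{eqn:steep}.

Let $\bar a=\frac1n\sum_{i:\,\nu_i>1}a_i$. Since $\frac1n\sum_iw_i\leq\min\{1,G\}$, \eqref{eqn:steep} and the Cauchy--Schwarz inequality give $\bar a^2\leq2h^2\kappa\min\{1,G\}$. From $|G_i-1|\leq|G_i-G|+|G-1|$ we obtain
\[
\frac1{nG}\sum_{i:\,\nu_i>1}a_i|G_i-1|\leq h\sqrt\kappa\,D+\bar a\,\Bigl|1-\frac1G\Bigr|.
\]
Finally, $D^2\leq16\Sigma$ by \eqref{eqn:Sigma}, and
\[
\min\{1,G\}\Bigl(1-\frac1G\Bigr)^2\leq\frac{4(\sqrt G-1)^2}{G}\leq4\Sigma.
\]
So the square of this contribution is also at most $Ch^2\kappa\Sigma$, which proves \eqref{eqn:goal}.
\end{proof}

\end{document}
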